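\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}^y}
\newcommand{\TV}{\mathrm{TV}}

\title{A Short Proof of Non-Linear Filter Stability for Deterministic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reddy and Apte studied a deterministic flow that stays in a bounded region and is observed in white noise. Assuming that the observations are increasingly informative and that distinct orbits stay uniformly apart on average, they proved that the smoother concentrates exponentially fast at the true initial condition, and that filters started from equivalent priors merge. We give a short, elementary proof of both theorems. The observations are projected onto a subspace whose dimension grows at most linearly in time, and the triangle inequality transfers the accuracy of this projection to the smoother. The proof needs fewer hypotheses, and it gives concentration at every exponential rate and merging in total variation. We also treat discrete time, and show that weak merging in continuous time holds without the separation of orbits.
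\end{abstract}

\keywords{Data assimilation; Nonlinear filtering; Deterministic signal; Filter stability; Projection estimator}

\maketitle

\section{Introduction}\label{sec:intro}

In Bayesian data assimilation, what is known about a system at time $t$ is described by the \emph{filter}, the conditional law of the present state given the observations collected so far. Computing it requires a prior for the initial state, and the correct prior is seldom available. One therefore asks whether the filter is \emph{stable}, that is, whether the effect of a wrong prior dies out as data accumulate.

Many models of the atmosphere and the ocean are deterministic. There is then no noise in the signal to erase the memory of the prior, and stability has to come from the observations or from the dynamics itself. A natural object in this setting is the \emph{smoother}, the conditional law of the initial state, of which the filter is the image under the flow.

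\subsection{A summary of previous results}
C\'erou \cite{cerou} proved concentration of the smoother for noise free signals under a two-sided observability condition on the whole interval $[0,t]$. Building on his method, Reddy and Apte \cite{RA} worked with a condition on windows of fixed length, together with a condition that separates orbits. Their two main results are the exponential concentration of the smoother \cite[Theorem~3.1]{RA} and the stability of the filter \cite[Theorem~3.8]{RA}. We know of no other proof of these theorems.

Other work concerns different hypotheses. Van Handel \cite{vH08,vH09} derived stability from observability for time homogeneous models. Olja\v{c}a, Kuna and Br\"ocker \cite{OKB} obtained exponential stability for uniformly hyperbolic maps and regular priors by a cone contraction argument. Sanz-Alonso and Stuart \cite{SS} bounded the error of the filter for dissipative chaotic systems by comparing it with a suboptimal observer.

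\subsection{Main contributions}
We reprove the two theorems of \cite{RA} as Theorems~\ref{thm:smoother} and~\ref{thm:stab}. We assume a bounded trapping region, observability with a gain that tends to infinity, and uniform separation of orbits on average. All three are assumed in \cite{RA}.

The idea is to compare energy with dimension. Over $N$ windows, the noise free records of two well separated initial states differ by an energy much larger than $N$. Yet all records lie close to a single linear space of dimension $O(N)$, in which white noise has energy only $O(N)$. So the projection of the data onto that space locates the initial state, and the smoother cannot do much worse.

The individual tools are known. Projection estimators are classical; see \cite{tsybakov}. The passage from an estimator to a posterior at the cost of a factor two (Lemma~\ref{lem:transfer}) is used in work on posterior sampling \cite{JKDP,KSTZ}. It is a quantitative relative of Doob's consistency theorem \cite{doob}, and is close in spirit to the comparison in \cite{SS}. Writing the wrong filter in terms of the density of one prior with respect to the other is standard \cite{COC,vH09}, and we follow \cite{RA} in deducing stability from concentration. Our contribution is the choice of the subspace, and the observation that it makes any estimate of the likelihood unnecessary.

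\subsection{Organization of the paper}
Section~\ref{sec:cont} describes the model and the assumptions. Section~\ref{sec:main} contains the complete proofs of the two main theorems and a comparison with the original argument. The later sections are supplements: Section~\ref{sec:disc} deals with discrete time, Section~\ref{sec:ex} with examples and the role of the separation assumption, and Section~\ref{sec:concl} concludes.

\section{Continuous time nonlinear smoother and filter}\label{sec:cont}

\subsection{Setup}
Let $X$ be a complete Riemannian manifold with distance $d$ and volume $\sigma$, and write $B_a(x)$ for the closed ball of radius $a$ about $x$. By the Hopf--Rinow theorem, bounded subsets of $X$ have compact closure. Let $\{\phi_t\}$ be a continuous flow on $X$, let $x_0$ have law $\mu$, and put $x_t=\phi_t(x_0)$. We observe
\[
Y_t=\int_0^t h(s,x_s)\,ds+W_t ,
\]
where $W$ is a standard Brownian motion in $\R^n$ independent of $x_0$, and $h:\R^+\times X\to\R^n$ is Borel. As is needed for the likelihood below to be defined, $s\mapsto h(s,\phi_s(x))$ is taken to be locally square integrable for the initial states $x$ under consideration.

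Let $\F_t$ be the $\sigma$-algebra generated by $(Y_s)_{s\le t}$. The smoother $\pi^0_t$ and the filter $\pi_t$ are the conditional laws of $x_0$ and of $x_t$ given $\F_t$. Thus, for every $\Phi(x,\omega)\ge0$ that is jointly measurable for the Borel sets of $X$ and $\F_t$,
\begin{equation}\label{eq:cond}
\E\int_X\Phi(x,\omega)\,\pi^0_t(dx)=\E\,\Phi(x_0,\omega).
\end{equation}
Bayes' formula \cite[Chapter~3]{BC} says that $\pi^0_t(dx)$ is proportional to $Z_t(x)\mu(dx)$, where
\[
Z_t(x)=\exp\Big(\int_0^t h(s,\phi_s(x))^TdY_s-\frac12\int_0^t|h(s,\phi_s(x))|^2ds\Big).
\]

\subsection{Stability of the filter}
Let $\nu$ be another prior, equivalent to $\mu$. The incorrect smoother $\bar\pi^0_t$ is the normalization of $Z_t(x)\nu(dx)$, and the incorrect filter $\bar\pi_t$ is its image under $\phi_t$. Put $J=d\nu/d\mu$, which is positive $\mu$-almost everywhere. Then, almost surely,
\begin{equation}\label{eq:J}
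\bar\pi^0_t(dx)=\frac{J(x)}{J_t}\,\pi^0_t(dx),\qquad J_t:=\pi^0_t(J)=\E[J(x_0)\mid\F_t]\in(0,\infty).
\end{equation}
This is the only use we make of Bayes' formula. Stability in the sense of \cite{RA} means that $\E|\pi_t(g)-\bar\pi_t(g)|\to0$ for each bounded continuous $g$. We will also use the stronger distance $\|m-m'\|_{\TV}=\sup_{|g|\le1}|m(g)-m'(g)|$, where $g$ ranges over Borel functions. All expectations refer to the true prior $\mu$.

\subsection{Main assumptions}

\begin{asu}[Trapping region]\label{a:trap}
There is a bounded open set $U\subset X$ such that $\mu(U)=1$ and $\phi_t(U)\subset U$ for all $t\ge0$.
\end{asu}

\begin{asu}[Observability]\label{a:obs}
There are $\tau>0$, $R>1$ and a positive non-decreasing function $\rho_t\to\infty$ such that, for all $t\ge0$ and $x,y\in U$,
\begin{equation}\label{eq:obs}
\rho_t\,d(x,y)^2\le\int_t^{t+\tau}|h(s,\phi_{s-t}(x))-h(s,\phi_{s-t}(y))|^2ds\le R\rho_t\,d(x,y)^2 .
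\end{equation}
\end{asu}

Write $S_N=\sum_{i=0}^{N-1}\rho_{i\tau}$. Since $\rho_t\to\infty$, we have $S_N/N\to\infty$.

\begin{asu}[Separation of orbits]\label{a:sep}
There is a set $\mathcal V\subset U\times U$ of full $\sigma\otimes\sigma$-measure, and for each $b>0$ a constant $L(b)>0$, such that
\begin{equation}\label{eq:sep}
\sum_{i=0}^{N-1}\rho_{i\tau}\,d(\phi_{i\tau}(x),\phi_{i\tau}(y))^2\ge L(b)^2S_N
\end{equation}
for all $N\ge1$ and all $(x,y)\in\mathcal V$ with $d(x,y)\ge b$.
\end{asu}

The set $\mathcal V$ is dense in $U\times U$, and the left side of \eqref{eq:sep} is continuous in $(x,y)$. Hence \eqref{eq:sep} holds for \emph{all} $x,y\in U$ with $d(x,y)>b$, and we use it in this form.

\subsection{Discussion about the assumptions}
Assumption~\ref{a:trap} follows from Assumptions~2.1 and~2.5 of \cite{RA}, and Assumption~\ref{a:obs} is part of their Assumption~2.2. Assumption~\ref{a:sep} is their Assumption~2.4, with the index $N$ shifted by one. As in their proof, $L(b)$ depends neither on $N$ nor on the pair.

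Three further hypotheses of \cite{RA} are not needed here: a Lipschitz bound on $\phi_\tau$, two conditions comparing $\rho_t$ with $\int_0^t\rho_s\,ds$, and the existence of a continuous density for $\mu$.

\section{Main results}\label{sec:main}

We begin with the smoother. The following statement contains \cite[Theorem~3.1]{RA}.

\begin{thm}\label{thm:smoother}
Let Assumptions~\ref{a:trap}--\ref{a:sep} hold. Given $a>0$, put $L=L(a)$ and $\epsilon=L/\sqrt{8R}$, and choose $z_1,\dots,z_M\in U$ such that the balls $B_\epsilon(z_j)$ cover $U$. Then, for all $N\ge1$ and $t\ge N\tau$,
\begin{equation}\label{eq:main}
\E\big[1-\pi^0_t(B_a(x_0))\big]\le 2^{1+MN/2}\,e^{-L^2S_N/32}.
\end{equation}
In particular, for every $\alpha>0$, the quantity $e^{\alpha t}[1-\pi^0_t(B_a(x_0))]$ tends to $0$ in $L^1$, hence in probability, as $t\to\infty$.
\end{thm}

Fix $N$. For $x\in U$, let $H(x)$ be the noise free record $s\mapsto h(s,\phi_s(x))$, viewed as an element of $\mathcal H=L^2([0,N\tau];\R^n)$ with norm $\|\cdot\|$. Applying \eqref{eq:obs} on each of the $N$ windows $[i\tau,(i+1)\tau)$ shows that $H$ is continuous and, together with \eqref{eq:sep}, that
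\begin{equation}\label{eq:far}
\|H(x)-H(y)\|\ge L\sqrt{S_N}\qquad\text{whenever }x,y\in U\text{ and }d(x,y)>a .
\end{equation}
The proof consists of two lemmas. The first estimates the true record from the data.

\begin{lem}\label{lem:proj}
There is an $\F_{N\tau}$-measurable random element $\hat H$ of $\mathcal H$ such that, for all $r>0$,
\[
\Prob\big(\|\hat H-H(x_0)\|\ge r\big)\le 2^{MN/2}\exp\big(\tfrac14(R\epsilon^2S_N-r^2)\big).
\]
\end{lem}

\begin{proof}
Let $E\subset\mathcal H$ be the span of the $MN$ functions
\[
f_{ij}(s)=\mathbf 1_{[i\tau,(i+1)\tau)}(s)\,h(s,\phi_{s-i\tau}(z_j)),\qquad 0\le i<N,\quad 1\le j\le M,
\]
which are square integrable by \eqref{eq:obs}. Let $P$ be the orthogonal projection onto $E$. Given $x\in U$, choose for each $i$ an index $j(i)$ with $d(\phi_{i\tau}(x),z_{j(i)})\le\epsilon$. The upper bound in \eqref{eq:obs}, applied on each window, gives
\[
\|H(x)-PH(x)\|^2\le\Big\|H(x)-\sum_{i=0}^{N-1}f_{i\,j(i)}\Big\|^2\le R\epsilon^2S_N .
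\]
Take an orthonormal basis $e_1,\dots,e_m$ of $E$, so that $m\le MN$, and set
\[
\hat H:=\sum_{k=1}^m\Big(\int_0^{N\tau}e_k^T\,dY\Big)e_k=PH(x_0)+\sum_{k=1}^m\xi_ke_k,\qquad \xi_k=\int_0^{N\tau}e_k^T\,dW .
\]
The $\xi_k$ are independent standard normal variables. By Pythagoras' theorem,
\[
\|\hat H-H(x_0)\|^2\le R\epsilon^2S_N+\xi_1^2+\dots+\xi_m^2 .
\]
Since $\E e^{\xi_k^2/4}=\sqrt2$, Markov's inequality for $\exp(\frac14\|\hat H-H(x_0)\|^2)$ gives the claim.
\end{proof}

The second lemma compares the smoother with an arbitrary estimator.

\begin{lem}\label{lem:transfer}
Suppose that $\|H(x)-H(y)\|\ge2r$ for all $x,y\in U$ with $d(x,y)>a$. If $\hat H$ is $\F_t$-measurable, then
\[
\E\big[1-\pi^0_t(B_a(x_0))\big]\le2\,\Prob\big(\|\hat H-H(x_0)\|\ge r\big).
\]
\end{lem}

\begin{proof}
Consider the random set $G=\{x\in U:\|\hat H-H(x)\|\ge r\}$. If $x_0\notin G$, then $U\setminus B_a(x_0)\subset G$ by the triangle inequality. As $\pi^0_t(U)=1$, it follows that
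\[
1-\pi^0_t(B_a(x_0))\le\mathbf 1_G(x_0)+\pi^0_t(G).
\]
By \eqref{eq:cond}, both terms on the right have expectation $\Prob(x_0\in G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoother}]
By \eqref{eq:far} we may combine the two lemmas with $r=\frac12L\sqrt{S_N}$. Then $R\epsilon^2S_N-r^2=-L^2S_N/8$, which gives \eqref{eq:main}. For the last assertion, take $N=\lfloor t/\tau\rfloor$ and recall that $S_N/N\to\infty$, while $M$ and $L$ do not depend on $N$.
\end{proof}

\subsection{Stability of the filter}
The next statement contains \cite[Theorem~3.8]{RA}.

\begin{thm}\label{thm:stab}
Let Assumptions~\ref{a:trap}--\ref{a:sep} hold, and let $\nu$ be equivalent to $\mu$. Then
\[
\E\|\pi_t-\bar\pi_t\|_{\TV}\le\E\|\pi^0_t-\bar\pi^0_t\|_{\TV}\longrightarrow0\qquad\text{as }t\to\infty .
\]
In particular, $\E|\pi_t(g)-\bar\pi_t(g)|\to0$ for every bounded Borel function $g$.
\end{thm}

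\begin{proof}
The inequality holds because the filters are the images of the smoothers under $\phi_t$. If $f$ is bounded and Lipschitz, then for every $a>0$
\[
\E|f(x_0)-\pi^0_t(f)|\le a\operatorname{Lip}(f)+2\|f\|_\infty\,\E\big[1-\pi^0_t(B_a(x_0))\big],
\]
so the left side tends to $0$ by Theorem~\ref{thm:smoother}. Such functions are dense in $L^1(\mu)$, and conditional expectation is a contraction in $L^1$. Hence $\E|J(x_0)-J_t|\to0$. By \eqref{eq:J} and \eqref{eq:cond},
\[
\E\big[J_t\,\|\pi^0_t-\bar\pi^0_t\|_{\TV}\big]=\E\int_X|J(x)-J_t|\,\pi^0_t(dx)=\E|J(x_0)-J_t|\longrightarrow0 .
\]
Since $J_t\to J(x_0)>0$ in probability, $\|\pi^0_t-\bar\pi^0_t\|_{\TV}\to0$ in probability. This distance is at most $2$, so its expectation tends to $0$ as well.
\end{proof}

\subsection{Comparison with the proof in \cite{RA}}
The original proof writes the mass of $B_a(x_0)^c$ as a ratio of two integrals of the likelihood. It controls the stochastic integrals in the exponents uniformly in $x$, using Dudley's entropy bound and an estimate of dynamical spanning numbers at all scales. It bounds the denominator from below through the volume of dynamical balls, and combines these bounds along almost surely convergent subsequences. Stability is then reached through an extension to Borel sets, martingale convergence and Scheff\'e's lemma.

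None of these steps occurs above. One finite cover of $U$, at a fixed scale, serves for all times. The only Gaussian estimate is $\E e^{\xi^2/4}=\sqrt2$. There is no denominator to bound, which is why the right side of \eqref{eq:main} does not depend on the prior.

\section{Discrete time nonlinear filter}\label{sec:disc}

\subsection{Setup}
Let $T$ be a homeomorphism of $X$. The data are $Y_k-Y_{k-1}=h(k,T^kx_0)+\xi_k$ for $k\ge1$, where $Y_0=0$ and the $\xi_k$ are independent standard normal vectors in $\R^n$, independent of $x_0$. Smoothers and filters are defined as before, and \eqref{eq:cond} and \eqref{eq:J} remain valid. The following is implied by the discrete time hypotheses of \cite[Section~4]{RA}.

\begin{asu}\label{a:disc}
There is a bounded open set $U$ with $\overline{TU}\subset U$ and $\mu(U)=1$. There are an integer $k_0\ge1$, a constant $R>1$ and a positive non-decreasing sequence $\rho_k$ such that, for all $k\ge0$ and $x,y\in U$,
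\begin{equation}\label{eq:dobs}
\rho_kd(x,y)^2\le\sum_{i=k}^{k+k_0}|h(i,T^{i-k}x)-h(i,T^{i-k}y)|^2\le R\rho_kd(x,y)^2 .
\end{equation}
Finally, Assumption~\ref{a:sep} holds for some integer $\tau\ge1$, with $\phi_{i\tau}=T^{i\tau}$.
\end{asu}

\subsection{Stability of the filter}
When $\rho_k\to\infty$, which is the analogue of the situation above, even the projection is unnecessary. The discrete time hypotheses printed in \cite{RA} also allow bounded $\rho_k$. To cover that case, and for no other purpose, we quote two facts about topological entropy.
\begin{enumerate}
\item[(E1)] A homeomorphism $T$ of a compact metric space with positive entropy has points $x\ne y$ with $d(T^ix,T^iy)\to0$ as $i\to\infty$ \cite[Proposition~1]{BHR}.
\item[(E2)] A continuous self-map $T$ of a compact metric space $K$ has the same entropy as its restriction to $\bigcap_{j\ge0}T^jK$ \cite[Corollary~8.6.1]{walters}.
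\end{enumerate}

\begin{thm}\label{thm:disc}
Let Assumption~\ref{a:disc} hold. For each $a>0$ there is $\alpha>0$ such that
\[
e^{\alpha k}\,\E\big[1-\pi^0_k(B_a(x_0))\big]\longrightarrow0 .
\]
If $\rho_k\to\infty$, every $\alpha>0$ has this property. If $\nu$ is equivalent to $\mu$, then $\E\|\pi_k-\bar\pi_k\|_{\TV}\to0$.
\end{thm}

\begin{proof}
The last assertion follows from the first exactly as in Theorem~\ref{thm:stab}. For the first, put
\[
H(x)=(h(i,T^ix))_{i=1}^k\in\R^{nk},\qquad V=(Y_i-Y_{i-1})_{i=1}^k=H(x_0)+\xi,
\]
where $\xi$ is a standard normal vector. Let $N$ be the largest integer with $(N-1)\tau+k_0\le k$, so that $N\sim k/\tau$. The windows $[i\tau,i\tau+k_0]$ with $1\le i<N$ lie in $[1,k]$ and cover each time at most $k_0+1$ times. By \eqref{eq:dobs} and \eqref{eq:sep}, for $x,y\in U$ with $d(x,y)>a$,
\[
(k_0+1)\|H(x)-H(y)\|^2\ge L(a)^2S_N-\rho_0(\operatorname{diam}U)^2 .
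\]
So for large $k$, Lemma~\ref{lem:transfer} and its proof apply to this $H$ and any $r$ with $r^2\le L(a)^2S_N/(8k_0+8)$.

\emph{Unbounded $\rho_k$.} Take $\hat H=V$ and the largest such $r$. Then $\Prob(\|\xi\|\ge r)\le2^{nk/2}e^{-r^2/4}$ and $r^2/k\to\infty$, which proves the claim for every $\alpha$.

\emph{Bounded $\rho_k$.} Since $S_N\ge\rho_0N$, we may take $r^2=ck$ for a constant $c>0$. By \eqref{eq:sep}, no two distinct points of $U$ satisfy $d(T^ix,T^iy)\to0$. The set $\bigcap_{j\ge0}T^j\overline U$ is a compact subset of $U$ which $T$ maps homeomorphically onto itself. By (E1) and (E2), $T$ has zero entropy on $\overline U$. Thus for each $\delta>0$ there are finite sets $F_k\subset\overline U$ with $\log|F_k|=o(k)$, such that every $x\in U$ satisfies $\max_{0\le i\le k}d(T^ix,T^iz)\le\delta$ for some $z\in F_k$. For this $z$, \eqref{eq:dobs} gives $\|H(z)-H(x)\|^2\le R\delta^2k\sup_i\rho_i$. Fix $\delta$ so that this bound equals $r^2/9$.

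Let $\hat H$ be the point of $H(F_k)$ nearest to $V$, with ties broken in a fixed order. Condition on $x_0$, and choose $u\in H(F_k)-H(x_0)$ with $\|u\|\le r/3$. If $\|\hat H-H(x_0)\|\ge r$, then some $v\in H(F_k)-H(x_0)$ has $\|v\|\ge r$ and $\|\xi-v\|\le\|\xi-u\|$. For such a $v$,
\[
\frac{\langle\xi,v-u\rangle}{\|v-u\|}\ge\frac{\|v\|^2-\|u\|^2}{2\|v-u\|}\ge\frac{\|v\|-\|u\|}2\ge\frac r3 .
\]
For each fixed $v$ the left side is standard normal, so $\Prob(\|\hat H-H(x_0)\|\ge r)\le|F_k|e^{-ck/18}$. Any $\alpha<c/18$ therefore works.
\end{proof}

\section{Examples and Discussions}\label{sec:ex}

\subsection{Examples with compact state space}
Let $\phi_t$ be a flow of isometries of a compact connected manifold $X=U$, and let $h(t,x)=(1+t)\iota(x)$ for a smooth embedding $\iota:X\to\R^n$. Since $\iota$ is bi-Lipschitz, Assumption~\ref{a:obs} holds with $\tau=1$ and $\rho_t$ a multiple of $(1+t)^2$. Assumption~\ref{a:sep} holds with $L(b)=b$.

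\subsection{Stability without separation of orbits}
Assumption~\ref{a:sep} is restrictive. Since \eqref{eq:sep} extends to all pairs, it fails as soon as two distinct orbits in $U$ converge to each other. This happens whenever there is a non-trivial stable manifold in $U$, in particular in the uniformly hyperbolic examples proposed in \cite[Section~6.1]{RA}. It is therefore useful that the weak form of stability does not depend on this assumption.

\begin{prop}\label{prop:nosep}
Let Assumptions~\ref{a:trap} and~\ref{a:obs} hold, and let $\nu$ be equivalent to $\mu$. For every bounded continuous $g$,
\[
\E|\pi_t(g)-g(x_t)|\to0\qquad\text{and}\qquad\E|\bar\pi_t(g)-g(x_t)|\to0 .
\]
Consequently $\E|\pi_t(g)-\bar\pi_t(g)|\to0$.
\end{prop}

\begin{proof}
The proof of \eqref{eq:main} for a given $N$ uses \eqref{eq:sep} only for that $N$, and for $N=1$ the latter is automatic with $L(a)=a$. Apply this case to the model restarted at time $s$. The conditional law $p_s$ of $x_s$ given $(Y_{s+u}-Y_s)_{0\le u\le\tau}$ then satisfies
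\[
\E\big[1-p_s(B_a(x_s))\big]\le2^{1+M/2}e^{-a^2\rho_s/32}\longrightarrow0\qquad\text{as }s\to\infty,
\]
with $M$ independent of $s$. Put $\gamma_t=p_{t-\tau}(g\circ\phi_\tau)$, which is bounded and $\F_t$-measurable. Since $g\circ\phi_\tau$ is uniformly continuous on $\overline U$, we get $\gamma_t-g(x_t)\to0$ in probability. By \eqref{eq:J}, \eqref{eq:cond} and dominated convergence,
\[
\E\big[J_t\,|\bar\pi_t(g)-\gamma_t|\big]\le\E\big[J(x_0)\,|g(x_t)-\gamma_t|\big]\longrightarrow0 .
\]
For $\delta>0$ we have $\E[J(x_0);J_t\le\delta]=\E[J_t;J_t\le\delta]\le\delta$, and so
\[
\Prob(J_t\le\delta)\le\Prob(J(x_0)\le\sqrt\delta)+\sqrt\delta .
\]
The right side is independent of $t$ and tends to $0$ with $\delta$. Hence $\bar\pi_t(g)-g(x_t)\to0$ in probability, and in $L^1$ by boundedness. The choice $\nu=\mu$ gives the statement for $\pi_t$.
\end{proof}

\subsection{An example with non-compact state space}
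Consider the Lorenz 63 model \cite{lorenz} on $\R^3$,
\[
\dot u=10(v-u),\qquad\dot v=u(28-w)-v,\qquad\dot w=uv-\tfrac83w,
\]
observed through $h(t,x)=(1+t)^qx$ with $q>0$. Along solutions,
\[
\tfrac12\tfrac{d}{dt}\big(u^2+v^2+(w-38)^2\big)=-10u^2-v^2-\tfrac83w(w-38),
\]
so every sufficiently large open ball $U$ centered at $(0,0,38)$ is forward invariant. Let $\ell$ be a Lipschitz constant of the vector field on $U$. Gronwall's inequality gives \eqref{eq:obs} with $\tau=1$, $\rho_t=e^{-2\ell}(1+t)^{2q}$ and $R=4^qe^{4\ell}$.

All orbits on the $w$-axis converge to the origin, so Assumption~\ref{a:sep} fails on $U$. Numerical tests on randomly chosen pairs, such as those in \cite[Section~6.2]{RA}, need not detect this. Proposition~\ref{prop:nosep} nevertheless shows that the filter is stable in the sense of \cite{RA}, for any two equivalent priors carried by $U$.

\section{Conclusions}\label{sec:concl}
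Under the trapping, observability and separation assumptions, the two main theorems of \cite{RA} follow from one orthogonal projection and one triangle inequality. The argument gives the explicit bound \eqref{eq:main} for every prior on $U$, and stability in total variation for equivalent priors. We obtain no rate in Theorem~\ref{thm:stab}, since an arbitrary density $J$ is approximated there by Lipschitz functions. Our continuous time proofs also rely on $\rho_t\to\infty$. For chaotic signals observed with a fixed signal to noise ratio, dynamical arguments such as those of \cite{OKB} appear to be needed.

\end{document}
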